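# An Exact Equivariant Efficiency Bound for Likelihood-based Dimension Reduction in Proportional Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of the central subspace of $h$ normal populations with unknown means and covariance matrices. The number $h$ and the dimension $d$ of the subspace are fixed, while $p/n\to\gamma\in(0,1)$. We find the smallest limiting error available to an affine equivariant estimator; it is determined by a $d\times d$ matrix equation. The global maximizer of an explicit correction of the Cook–Forzani likelihood attains this bound, given only a fixed upper bound on $d$. This holds for every $\gamma$ below the smallest class proportion and for all but finitely many other $\gamma$, where the bound can be approached arbitrarily closely. In contrast, when the smallest class is unique, the maximum likelihood estimator becomes orthogonal to the central subspace as $\gamma$ rises to the proportion of that class.

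**Key Words:** Affine equivariance, Central subspace, Likelihood acquired directions, Phase transition, Wishart matrices.

## 1 Introduction

The central subspace $\mathcal S_{Y|X}$ of a regression of $Y$ on $X\in\mathbb R^p$ is the smallest subspace onto which $X$ can be projected without losing information about $Y$. Sliced inverse regression (SIR; Li, 1991), sliced average variance estimation (SAVE; Cook and Weisberg, 1991) and directional regression (DR; Li and Wang, 2007) estimate it from the means and covariance matrices of $X$ within classes of $Y$. Cook and Forzani (2009, Theorem 2) derived its maximum likelihood estimator for normal classes, which they named LAD (likelihood acquired directions). For fixed $p$ they showed that LAD is asymptotically efficient among minimum discrepancy estimators based on these moments.

The likelihood approach has since been extended to elliptical and exponential families (Bura and Forzani, 2015; Bura, Duarte and Forzani, 2016), and Ma and Zhu (2013) obtained semiparametric efficiency, again for fixed $p$. When $p$ grows, SIR is consistent only if $p/n\to0$ (Lin, Zhao and Liu, 2018). Minimax rates are known, up to constants, for models in which the inverse means reveal the subspace (Lin, Li, Huang and Liu, 2021).

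Sharper results exist for two neighboring problems with $p/n\to\gamma>0$. For two normal populations, Wang and Yao (2017) located the phase transition of spiked Fisher matrices, and Johnstone and Onatski (2020) studied the associated tests. For standard normal predictors and a known link, Barbier et al. (2019) found the Bayes error of single-index models. Troiani et al. (2024) found the recovery threshold of message passing in multi-index models. Spectral methods for reaching it were developed by Kovačević, Zhang and Mondelli (2025), Defilippis et al. (2025) and Krzakala, Mergny and Piccolo (2026). The optimal procedures in these multi-index papers use the predictor covariance matrix and the link. To our knowledge, neither the best attainable error nor an estimator attaining it is known for the general LAD model in this regime.

In this article we obtain both, for the class of affine equivariant estimators and fixed $d$ and $h$. This class contains SIR, SAVE, DR and LAD, and its members may use the data in any way, not only through two moments. Our estimator replaces the logarithm in the LAD objective by another elementary function and introduces the factor $1-p/n$. It needs no knowledge of the class means or covariance matrices, which need not commute, and it allows every class to have fewer than $p$ observations. Outside a finite set of values of $\gamma$, it attains the bound in every direction of $\mathcal S_{Y|X}$ simultaneously.

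Several ideas come from other settings. The matrix equation has the form of a state evolution equation for message passing. The objective was suggested by the Thouless–Anderson–Palmer correction (see Fan, Mei and Montanari, 2021). Our Fock space calculations are in the manner of Lehner (1999). The proof of attainment uses a determinant problem of forward–reverse Brascamp–Lieb type (Courtade and Liu, 2021) and geodesic convexity (Sra, Vishnoi and Yıldız, 2018). The lower bound uses a conditional form of the inequality of Van Trees (1968).

Section 2 describes the limiting error in population terms. The estimator and its efficiency are the subject of Section 3, and Section 4 contains comparisons. Section 5 concerns the choice of dimension and Section 6 the limitations of the results. All proofs are in the appendix.

For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semi-definite. We write $|A|$ for the determinant and $A^+$ for the Moore–Penrose inverse. Scalar functions act on symmetric matrices through their eigenvalues. A tilde marks a sample quantity, and sample covariance matrices use the number of observations as divisor.

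## 2 Population Results

The data are $n_y$ independent observations on $X$ from class $y$, for $y=1,\dots,h$, with $n=\sum n_y$. Throughout, $d$ and $h$ are fixed and
$$n_y/n\to f_y>0,\qquad p/n\to\gamma\in(0,1),\qquad \kappa=1-\gamma .$$
Let $\mu$ and $\Sigma$ be the mean and covariance matrix of the mixture with weights $f_y$. Let $\eta$ be a basis matrix for $\mathcal S_{Y|X}$ with $\eta^T\Sigma\eta=I_d$. We assume that the class means $m_y$ and class covariance matrices $S_y\succ0$ of $U=\eta^T(X-\mu)$ do not depend on $n$. They satisfy
$$\sum f_ym_y=0,\qquad \sum f_y(S_y+m_ym_y^T)=I_d .$$
The parameters $\mu$, $\Sigma$ and $\eta$ may otherwise vary freely with $n$.

**Condition N.** The class distributions of $U$ do not depend on $n$. There is an invertible affine map $X\mapsto(U,W)$ such that, in every class, $W\sim N(0,I_{p-d})$ independently of $U$.

By Proposition 2 of Cook and Forzani (2009), the *LAD model* is Condition N together with normality of $U$ in each class. Condition N also covers a fixed $d$-index regression with normal predictors and a sliced response.

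We measure the error of a subspace $\mathcal S$ with basis matrix $B$ by
$$\mathrm{Err}(\mathcal S)=I_d-\eta^T\Sigma B(B^T\Sigma B)^{-1}B^T\Sigma\eta .$$
This is the residual covariance matrix of the linear regression of $U$ on $B^TX$ for a new observation. Its eigenvalues are the squared sines of the angles from $\mathcal S_{Y|X}$ to $\mathcal S$ in the $\Sigma$ inner product.

The optimal error will be $(I+R_*)^{-1}$, where $R_*$ is described in the next theorem.

**Theorem 1** *Over $d\times d$ matrices $R\succeq0$, the function*
$$\Phi(R)=\kappa\log|I+R/\kappa|-\sum f_y\log|I+RS_y|$$
*has a unique maximizer $R_*$, which is continuous in $\gamma$.*

*(a) $R_*$ is the largest positive semi-definite solution of*
$$\sum f_y(S_y^{-1}+R)^{-1}=(I+R/\kappa)^{-1}.\tag{1}$$

*(b) The null space of $R_*$ is the largest subspace $\mathcal N\subseteq\mathbb R^d$ that is orthogonal to every $m_y$, is invariant under every $S_y$, and satisfies*
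$$\lambda_{\max}\Big\{\sum f_y\,(S_y-I)|_{\mathcal N}\otimes(S_y-I)|_{\mathcal N}\Big\}\le\frac{\gamma}{1-\gamma}.\tag{2}$$

*(c) If $\mathcal I=\sum f_yS_y^{-1}-I$ is nonsingular, then $\gamma R_*\to\mathcal I$ as $\gamma\to0$.*

## 3 Estimation of $\mathcal S_{Y|X}$

### 3.1 The corrected likelihood

Let $\tilde\Sigma$ and $\tilde\Delta_y$ be the overall and within-class sample covariance matrices of $X$. Put $\tilde f_y=n_y/n$ and $\tilde\kappa=1-p/n$. LAD maximizes
$$\log|B^T\tilde\Sigma B|-\sum\tilde f_y\log|B^T\tilde\Delta_yB|\tag{3}$$
over $p\times d$ matrices of rank $d$. For $x\ge0$ define
$$\phi(x)=\tfrac12\big(\sqrt{x^2+4x}-x\big),\qquad \psi(x)=\phi(x)-\log\{1-\phi(x)\}.$$
Fix $k\ge d$. We propose to maximize, over all $B\in\mathbb R^{p\times k}$,
$$\mathcal L(B)=\tilde\kappa\operatorname{tr}\psi(B^T\tilde\Sigma B/\tilde\kappa)-\sum\tilde f_y\operatorname{tr}\psi(B^T\tilde\Delta_yB).\tag{4}$$
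Unlike (3), this function depends on the scale of $B$, and it is finite when the $\tilde\Delta_y$ are singular. LAD is its limiting case with $p/n$ set to zero.

**Proposition 1** *Suppose that all $\tilde\Delta_y$ are nonsingular, $B\in\mathbb R^{p\times d}$ has rank $d$, and $\tilde\kappa$ is replaced by 1 in (4). Then $\mathcal L(tB)$ increases to (3) as $t\to\infty$.*

Let $\mathbb X$ be the centered $n\times p$ data matrix and $\mathcal V$ its column space. The function (4) depends on $B$ only through $\mathbb XB\in\mathcal V^k$. We select a global maximizer $\hat B$ so that $\mathbb X\hat B$ is a measurable function of $\mathcal V$, and put $\hat B=0$ if there is no maximizer. The estimator is $\hat{\mathcal S}=\operatorname{span}(\hat B)$.

Call $\gamma$ *exceptional* if $\gamma\ge\min f_y$ and $\kappa j=\sum f_yj_y$ for some integers $1\le j\le k+2d$ and $0\le j_y\le j$. There are finitely many exceptional values.

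**Theorem 2** *Assume Condition N, fix $k\ge d$, and suppose that $\gamma$ is not exceptional. Then $\mathcal L$ attains its maximum with probability tending to one, and*
$$\mathrm{Err}(\hat{\mathcal S})\preceq(I+R_*)^{-1}+o_p(1)I .$$
*If $r_1\ge\dots\ge r_d$ are the eigenvalues of $R_*$, and $r_i=0$ for $i>d$, then the $i$th largest eigenvalue of $\hat B^T\tilde\Sigma\hat B$ converges in probability to $r_i^2/(\kappa+r_i)$.*

### 3.2 Efficiency

An estimator $\check{\mathcal S}$ is *affine equivariant* if replacing each observation $X_i$ by $AX_i+b$, with $A$ nonsingular, replaces it by $A^{-T}\check{\mathcal S}$. The estimator $\hat{\mathcal S}$ has this property.

**Theorem 3** *Under the LAD model, for every $\gamma\in(0,1)$, every sequence of affine equivariant estimators of bounded dimension satisfies*
$$\mathrm{Err}(\check{\mathcal S})\succeq(I+R_*)^{-1}-o_p(1)I .$$
*Consequently, if $\gamma$ is not exceptional, then $\mathrm{Err}(\hat{\mathcal S})\to(I+R_*)^{-1}$ in probability.*

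The bound applies even to estimators constructed with knowledge of the $m_y$ and $S_y$. Not knowing these parameters therefore costs nothing in the limit.

The bound is also sharp at an exceptional $\gamma$. Discarding a fraction $\delta$ of each class changes $\gamma$ to $\gamma/(1-\delta)$, which is not exceptional for small $\delta>0$. By continuity of $R_*$, the limiting error tends to the bound as $\delta\to0$.

## 4 Comparisons

### 4.1 Maximum likelihood

The efficiency of LAD for fixed $p$ does not carry over to proportional dimension.

**Proposition 2** *Assume the LAD model and $f_1<f_y$ for all $y>1$. There is a constant $c$, depending only on the $f_y$, $m_y$ and $S_y$, with the following property. For each $\gamma<f_1$, with probability tending to one, every global maximizer $B$ of (3) satisfies*
$$\mathrm{Err}(\operatorname{span}B)\succeq\{1-c(f_1-\gamma)\}I .$$
*For $\gamma>f_1$ the likelihood is unbounded for all large $n$.*

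For example, take $d=1$, equal means, $(f_1,f_2)=(1/5,4/5)$ and $(S_1,S_2)=(3,1/2)$. Equation (1) gives $R_*=2(1-2\gamma)/(3\gamma)$ for $\gamma<1/2$. As $\gamma$ rises to $1/5$, the limiting squared cosine with $\mathcal S_{Y|X}$ tends to 0 for LAD and to $2/3$ for $\hat{\mathcal S}$. Equivariant estimation with a positive limiting cosine is possible exactly when $\gamma<1/2$.

### 4.2 Special cases of the bound

If all $S_y$ equal $S$, then $R_*=(\kappa/\gamma)(S^{-1}-I)$. For small $\gamma$, Theorem 1(c) gives the bound the familiar parametric form $(p/n)\mathcal I^{-1}$.

Suppose next that $h=2$, $d=1$ and the means are equal. With $\theta=S_1/S_2$ and $c_y=\gamma/f_y$, Theorem 1(b) says that $R_*>0$ exactly when
$$(1-c_2)\theta^2-2\theta+1-c_1>0 .$$
For $c_2<1$ the roots are the transition points of Wang and Yao (2017). By Theorem 3, no equivariant estimator has a positive limiting cosine between them.

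The operator in (2) also governs the message passing threshold of Troiani et al. (2024), where the predictors are standard normal and the right side is $\gamma$. In the LAD model, (2) limits all equivariant estimators, whatever their computational cost.

## 5 Choice of Dimension

Only an upper bound $k$ on $d$ is needed. The limit in Theorem 3 is the same for every fixed $k\ge d$ for which $\gamma$ is not exceptional. By Theorem 2, exactly $\operatorname{rank}(R_*)$ eigenvalues of $\hat B^T\tilde\Sigma\hat B$ stay away from zero, so the objective shrinks superfluous directions by itself.

This rank can be smaller than $d$. Under the LAD model, the missing combinations $z^TU$, with $R_*z=0$, are asymptotically uncorrelated with every equivariant reduction of bounded dimension.

## 6 Discussion

Our results complement the fixed-$p$ theory, and they have three limitations. Like Theorem 2 of Cook and Forzani (2009), Theorem 2 concerns a global maximizer; we give no guarantee for a particular algorithm. The lower bound does not cover methods that use a preferred coordinate system, such as sparse estimators. It also requires normal classes. Under Condition N alone our upper bound persists, but higher moments may permit a smaller error.

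## A Appendix: Proofs

By equivariance we take $X=(U,W)$, so that $\Sigma=I_p$. The index $y$ runs over $1,\dots,h$. As a subscript, $j$ runs over $0,\dots,h$, where $0$ refers to the pooled distribution.

For a family $T=(T_y)$ of positive definite matrices let $H(T)=(\sum f_yT_y^{-1})^{-1}$. Then
$$v^TH(T)v=\min\Big\{\sum f_yv_y^TT_yv_y:\ \sum f_yv_y=v\Big\}.\tag{5}$$
Hence $H$ is monotone and concave, and $H(T)\preceq\sum f_yT_y$. For $C=(C_0,\dots,C_h)$ put
$$\langle T,C\rangle=\sum f_y\operatorname{tr}(T_yC_y)-\kappa\operatorname{tr}\{H(T)C_0\}.$$
We write $C_j(V|U)$ for the residual covariance matrix of the linear regression of $V$ on $U$, with intercept, in distribution $j$.

Call a positive definite family $(E_y)$, with $E_0=\sum f_yE_y$, *stable* if $\kappa\sum f_yE_y\otimes E_y\preceq E_0\otimes E_0$. Two stable families, possibly of different orders, satisfy
$$\kappa\sum f_yE_y\otimes E'_y\preceq E_0\otimes E_0'.\tag{6}$$
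This is a form of Haagerup's Cauchy–Schwarz inequality. To prove it, normalize $E_0$ and $E_0'$ to identities by congruence. Expanding in words gives
$$\Big\{\operatorname{tr}\big(\textstyle\sum f_yE_y\otimes E_y'\big)^{N}\Big\}^2\le\operatorname{tr}\big(\sum f_yE_y\otimes E_y\big)^{N}\operatorname{tr}\big(\sum f_yE'_y\otimes E'_y\big)^{N}.$$
Now take $N$th roots and let $N\to\infty$.

**Lemma 1** *Let $0\prec T_0\preceq H(T)$ and $\epsilon\ge0$. The equation*
$$R=F_\epsilon(R):=\epsilon I+\kappa\{H(T_1+R,\dots,T_h+R)-T_0\}$$
*has a solution $R(\epsilon)\succeq0$ that dominates every $R\succeq0$ with $R\preceq F_\epsilon(R)$. Moreover $R(\epsilon)\downarrow R(0)$ as $\epsilon\downarrow0$. The family $E_y=\{T_y+R(\epsilon)\}^{-1}$ is stable, and*
$$\kappa\sum f_yE_yR(\epsilon)E_y\preceq E_0\{R(\epsilon)-\epsilon I\}E_0.\tag{7}$$

*Proof.* The map $F_\epsilon$ is monotone, and $\epsilon I\preceq F_\epsilon(R)\preceq\kappa R+cI$ for some $c$. Thus $R\preceq F_\epsilon(R)$ implies $R\preceq(c/\gamma)I$, and iteration from $(c/\gamma)I$ decreases to the required solution. The solutions increase with $\epsilon$. Their limit at zero is a solution dominating $R(0)$, so it equals $R(0)$.

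The derivative of $F_\epsilon$ at $R=R(\epsilon)$ is the map
$$\mathcal D(A)=\kappa E_0^{-1}\Big(\sum f_yE_yAE_y\Big)E_0^{-1}.$$
Concavity gives $\epsilon I\preceq F_\epsilon(0)\preceq R-\mathcal D(R)$, which is (7). For $\epsilon>0$ it follows that $\mathcal D^N(I)\to0$. Since $\mathcal D^N$ has the form $A\mapsto\sum_iK_iAK_i^T$, it tends to zero on all matrices. The spectral radius of $\mathcal D$ is therefore less than one, which gives stability. The case $\epsilon=0$ follows by continuity. ∎

### A.1 Proof of Theorem 1

Use Lemma 1 with $T_y=S_y^{-1}$ and $T_0=I$. Put $F=F_0$ and $R_*=R(0)$. The equation $R=F(R)$ is (1).

Since $\Phi(R)\le-\gamma\log|I+R|+O(1)$, a maximizer $R$ exists. The gradient of $\Phi$ is
$$\nabla=(I+R/\kappa)^{-1}-\{I+F(R)/\kappa\}^{-1}.$$
At a maximizer, $\nabla\preceq0$ and $\nabla R=0$. Also $v^T\nabla v\ge0$ whenever $Rv=0$. Hence $\nabla=0$, so $R=F(R)$ and $R\preceq R_*$.

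On the segment from $R$ to $R_*$, concavity of $F$ makes the gradient positive semi-definite. Thus $\Phi$ is nondecreasing there, and hence constant. By analyticity it is constant on the whole ray, which is impossible unless $R=R_*$. This proves uniqueness and (a). Continuity in $\gamma$ follows from uniqueness and local boundedness of the maximizer.

From now on put $S_0=I$, $R_y=R_*$, $R_0=R_*/\kappa$ and $E_j=(S_j^{-1}+R_j)^{-1}$. Then $E_0=\sum f_yE_y$, the family $(E_y)$ is stable, and
$$S_j-E_j=E_jR_jS_j,\qquad E_j-E_jS_j^{-1}E_j=E_jR_jE_j,\qquad \sum f_y\operatorname{tr}(R_yE_y)=\kappa\operatorname{tr}(R_0E_0).\tag{8}$$

For (b), let $R_*v=0$. Then
$$\|v\|^2=\sum f_yv^TE_yv\le\sum f_yv^TS_yv=\|v\|^2-\sum f_y(m_y^Tv)^2 .$$
So $m_y^Tv=0$ and, by (8), $R_*S_yv=0$. On the null space we have $E_y=S_y$ and $\sum f_yS_y=I$, so stability gives (2).

Conversely, let $\mathcal N$ have the stated properties. Reflection in $\mathcal N$ preserves $\Phi$, so $R_*$ is block diagonal. Let $R$ be its block on $\mathcal N$, restrict $F$ to that block, and put $g(t)=\operatorname{tr}\{RF(tR)\}$. This function is concave, $g(0)=0$, and (2) gives $g'(0)\le\operatorname{tr}R^2=g(1)$. Hence $g(t)=t\operatorname{tr}R^2$ on $[0,1]$, and by analyticity for all $t\ge0$. As $g(t)\le\kappa t\operatorname{tr}R^2+O(1)$, we get $R=0$.

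For (c), the bound $H(T)\preceq\sum f_yT_y$ gives $\gamma R_*\preceq\kappa\mathcal I$. For fixed $t\in(0,1)$ and $R=t\mathcal I/\gamma$, expansion gives $F(R)-R=(1-t)\mathcal I+O(\gamma)$. Thus $R\preceq R_*$ for small $\gamma$. ∎

### A.2 Proof of Proposition 1

The identity $\phi^2+x\phi=x$ gives $x\psi'(x)=\phi(x)$. It also gives, for $s\ge0$,
$$\phi\Big(\frac{s^2}{1+s}\Big)=\frac s{1+s},\qquad \psi\Big(\frac{s^2}{1+s}\Big)=\frac s{1+s}+\log(1+s).\tag{9}$$
Thus $\psi(x)-\log x\to1$ as $x\to\infty$, which identifies the limit.

Write $Q_0=B^T\tilde\Sigma B$ and $Q_y=B^T\tilde\Delta_yB$. The derivative of $\mathcal L(tB)$ with respect to $\log t$ is $2\operatorname{tr}\{\phi(t^2Q_0)-\sum\tilde f_y\phi(t^2Q_y)\}$. This is nonnegative because $\phi$ is increasing and concave and $Q_0\succeq\sum\tilde f_yQ_y$. ∎

We will also need, for $Q\succeq0$,
$$\operatorname{tr}\psi(Q)=\inf_{E\succ0}\{\operatorname{tr}E+\log|I+E^{-1}Q|\}.\tag{10}$$
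For $Q\succ0$ the infimum is attained, and the stationarity equation $E^{-1}-(E+Q)^{-1}=I$ forces $E=\phi(Q)$. For singular $Q$ the inequality $\le$ follows by continuity, and the value is approached by $E=\phi(Q)+\epsilon I$ as $\epsilon\downarrow0$.

### A.3 Three lemmas on the sample

Let $\mathcal F$ be the Hilbert space with orthonormal basis $e_w$ indexed by words in $\{1,\dots,h\}$. Let $\Omega$ be the basis vector of the empty word and $P_\Omega$ the projection onto it. Define $l_ye_w=e_{yw}$, so that $\sum l_yl_y^*=I-P_\Omega$. Put
$$N_y=\sqrt{f_y}+\sqrt\gamma\,l_y^*,\qquad a_y=N_y^*N_y .$$
In the state given by $\Omega$, the $a_y$ are free Marchenko–Pastur variables (Nica and Speicher, 2006). Polynomials in the $a_y$ applied to $\Omega$ span all the $e_w$, by induction on word length.

We use the following published result. Let $A_y=G_y^TG_y/n$, where the $G_y$ are independent standard normal matrices with $\{f_y+o(1)\}n$ rows and a common number $\{\gamma+o(1)\}n$ of columns.

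* For each polynomial $P$, the normalized trace of $P(A)$ converges in probability to $\langle\Omega,P(a)\Omega\rangle$.
* For each self-adjoint polynomial $P$ with fixed matrix coefficients, the spectrum of $P(A)$ lies in any given neighborhood of that of $P(a)$, with probability tending to one.

This is strong asymptotic freeness of GOE and deterministic matrices (Fan, Sun and Wang, 2021, Section 4.2 of the arXiv version), applied to blocks of one GOE matrix. See Male (2012) for the passage to matrix coefficients.

If the $\zeta_\alpha\sim N(0,I/n)$ are independent of each other and of the $A_y$, it follows that, in probability,
$$\zeta_\alpha^TP(A)\zeta_\beta\to\gamma\,\delta_{\alpha\beta}\langle\Omega,P(a)\Omega\rangle.\tag{11}$$
By polynomial approximation, these limits extend to the blocks of the inverse of a matrix polynomial whose limit is strictly positive.

For a positive definite family $T$, put $T_0=H(T)$ and
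$$\mathcal H=\sum(T_y-\kappa T_0)\otimes a_y,\qquad D_y=I\otimes N_y-\kappa\sqrt{f_y}\,T_y^{-1}T_0\otimes I .$$
Expanding, and using $\sum\sqrt{f_y}(N_y+N_y^*)=\sum a_y+\kappa I+\gamma P_\Omega$, gives
$$\mathcal H=\sum D_y^*(T_y\otimes I)D_y+\kappa\gamma\,T_0\otimes P_\Omega.\tag{12}$$

For matrices $Z_y$ and a vector $b$, let
$$v(Z,b)=\sum_{w=y_1\cdots y_r}Z_{y_1}\cdots Z_{y_r}b\otimes e_w .$$
When this series converges, $(I\otimes l_y^*)v=(Z_y\otimes I)v$. In particular $D_yv=0$ for every $y$ if
$$Z_y=(f_y/\gamma)^{1/2}(\kappa T_y^{-1}T_0-I).\tag{13}$$

To connect this with the data, let $W_y$ be the data matrix of $W$ in class $y$. Within that class, let $o_\alpha$, for $\alpha=(y,i)$ and $0\le i\le d$, be the unit vectors proportional to the constant and to the coordinates of $\tilde S_y^{-1/2}(U-\tilde m_y)$. Put
$$\zeta_\alpha=W_y^To_\alpha/\sqrt n,\qquad A_y=W_y^TW_y/n-\sum_i\zeta_{(y,i)}\zeta_{(y,i)}^T .$$
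Conditionally on the $U$'s, these have the distribution used in (11). For $V=K^TU+G^TW$,
$$\tilde f_y\tilde C_y(V|U)=G^TA_yG,\qquad \tilde C_0(V|U)\preceq G^T\Big(\sum A_y+\sum\zeta_\alpha\zeta_\alpha^T\Big)G.\tag{14}$$

**Lemma 2** *Under Condition N, for each fixed positive definite family $T$ of any order, $\langle T,\tilde C(V|U)\rangle\ge-o_p(1)\|G\|_F^2$, uniformly in $V=K^TU+G^TW$.*

*Proof.* Let $\mathcal H_n=\sum(T_y-\kappa T_0)\otimes A_y$ and $\epsilon>0$. By (12), $\mathcal H_n+\epsilon I\succeq\epsilon I/2$ with probability tending to one. Consider the matrix with blocks
$$\kappa\,(T_0^{1/2}\otimes\zeta_\alpha)^T(\mathcal H_n+\epsilon I)^{-1}(T_0^{1/2}\otimes\zeta_\beta).$$
By (11) and (12), its limit is block diagonal, with blocks at most $\kappa\gamma T_0(\kappa\gamma T_0+\epsilon I)^{-1}\prec I$. Taking Schur complements gives
$$\mathcal H_n+\epsilon I\succeq\kappa T_0\otimes\sum\zeta_\alpha\zeta_\alpha^T$$
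with probability tending to one. Now apply (14). ∎

**Lemma 3** *Under Condition N there are random matrices $G$ such that the class sample moments of $M=(I-E_0)U+G^TW$ converge in probability to*
$$\mathrm E_y(M)=m_y,\qquad \operatorname{var}_y(M)=\operatorname{cov}_y(M,U)=S_y-E_y.\tag{15}$$

*Proof.* By (8), the moments (15) are those of a vector whose regression on $U$ in class $y$ is $m_y+E_yR_*(U-m_y)$, with residual covariance matrix $E_yR_*E_y$. Let $g_y(U)$ be this regression function minus $(I-E_0)U$. Let $u_{y0}=1$, let $u_{y1},\dots,u_{yd}$ be the coordinates of $S_y^{-1/2}(U-m_y)$, and put
$$b_{(y,i)}=(f_y/\gamma)^{1/2}\,\mathrm E_y\{g_y(U)u_{yi}\}.$$
It suffices to arrange that
$$G^T\zeta_\alpha\to\sqrt\gamma\,b_\alpha,\qquad G^TA_yG\to f_yE_yR_*E_y.\tag{16}$$

For any vector with moments (15), the pooled second moment of $M-(I-E_0)U$ is $E_0-E_0^2=E_0R_*E_0/\kappa$. Decomposing it by classes gives the algebraic identity
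$$\gamma\sum b_\alpha b_\alpha^T=E_0R_*E_0/\kappa-\sum f_yE_yR_*E_y .$$
Take $Z_y$ from (13) with $T_y=E_y^{-1}$, and put $\Gamma=E_0R_*E_0/\kappa^2$. Direct multiplication then gives
$$\Gamma=\sum b_\alpha b_\alpha^T+\sum Z_y\Gamma Z_y^T .$$

Fix $\theta\in(0,1)$. Adjoin $d$ further vectors $b_\alpha$ whose outer products sum to $(1-\theta^2)\sum Z_y\Gamma Z_y^T$, together with $d$ auxiliary independent vectors $\zeta_\alpha$. The last identity now holds with $\theta Z_y$ in place of $Z_y$. Iterating it $r$ times leaves a remainder at most $\theta^{2r}\Gamma$. Hence the series $v_\alpha=v(\theta Z,b_\alpha)$ converge, and their $d\times d$ Gram matrices sum to $\Gamma$.

The Gram matrices of the $(I\otimes N_y)v_\alpha$ therefore sum to
$$(\sqrt{f_y}I+\theta\sqrt\gamma Z_y)\,\Gamma\,(\sqrt{f_y}I+\theta\sqrt\gamma Z_y)^T,$$
which tends to $f_yE_yR_*E_y$ as $\theta\uparrow1$. Approximate coordinate $i$ of $v_\alpha$ by $P_{\alpha i}(a)\Omega$ for a polynomial $P_{\alpha i}$. Take $\gamma^{-1/2}\sum_\alpha P_{\alpha i}(A)\zeta_\alpha$ as column $i$ of $G$. By (11), this achieves (16) to any prescribed accuracy. A diagonal argument completes the proof. ∎

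**Lemma 4** *Assume Condition N. Let $\check{\mathcal S}$ be equivariant and of bounded dimension, with basis matrix $B$, and let $\check E=\tilde C_0(U|B^TX)$. Then*
$$\mathrm{Err}(\check{\mathcal S})=\check E(\kappa I+\gamma\check E)^{-1}+o_p(1).$$

*Proof.* By equivariance, $\mathbb X\check{\mathcal S}$ is a function of $\mathcal V$. Choose $B$, with blocks $K$ and $G$, so that $\mathbb XB$ is a function of $\mathcal V$ and $B^T\tilde\Sigma B=I$. Let $\mathbb U$ be the centered data matrix of $U$ and $\mathbb W$ the data matrix of $W$. Let $\mathbb W_\perp$ be the residual of $\mathbb W$ on $(1,\mathbb U)$. Then $\mathbb XB=\mathbb UK'+N$, where $N=\mathbb W_\perp G$ and
$$K'=K+(\mathbb U^T\mathbb U)^{-1}\mathbb U^T\mathbb WG .$$

Given $(\mathbb U,\mathcal V)$, the matrix $N$ is fixed. Also $\mathbb W_\perp=OL$, where $O$ is a fixed orthonormal basis and $LL^T$ is standard Wishart of order $p-d$ with $n-d-1$ degrees of freedom. For a fixed vector $z$, $\|Gz\|^2$ is therefore distributed as $\|Nz\|^2/\chi^2_{n-p}$. Thus $G^TG=N^TN/(n\kappa)+o_p(1)$.

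Given $\mathbb U$, the matrix $\mathbb U^T\mathbb W$ is independent of $\mathbb W_\perp$, and hence of $G$. So $K'-K=o_p(1)$. Consequently $G^TG=(I-K^TK)/\kappa+o_p(1)$ and $\check E=I-KK^T+o_p(1)$. Substitute these into $\mathrm{Err}=I-K(K^TK+G^TG)^{-1}K^T$. ∎

The function $x/(\kappa+\gamma x)$ is operator monotone and maps $E_0$ to $(I+R_*)^{-1}$. For the error bounds in Theorems 2 and 3, it is therefore enough to compare $\check E$ with $E_0$.

### A.4 Proof of Theorem 2

We reduce to a problem of fixed dimension, show that $M$ gives the unique maximum of a relaxation of (4), and then return to the sample.

**Step 1: reduction to fixed dimension.** With probability tending to one, the eigenvalues of $\tilde\Sigma$ lie in a fixed compact subset of $(0,\infty)$. Indeed its norm is bounded, its $U$ block tends to $I$, and the Schur complement of that block is Wishart with limiting smallest eigenvalue $(1-\sqrt\gamma)^2$. If $\gamma<\min f_y$, the same argument applies to each $\tilde\Delta_y$.

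Every subsequence has a further subsequence along which the following hold almost surely: these eigenvalue bounds, convergence of the class moments of $U$, Lemma 3, and Lemma 2 for all rational $T$. Fix such a realization.

Let $B_n^*$ be the coefficient matrix of $R_*^{1/2}M$, padded with zero columns. By (8), (9) and (15),
$$\mathcal L(B_n^*)\to\Phi(R_*)+\kappa\operatorname{tr}(R_0E_0)-\sum f_y\operatorname{tr}(R_yE_y)=\Phi(R_*).$$
Let $B_n$ be any sequence with $\mathcal L(B_n)\ge\mathcal L(B_n^*)$. Choose $m=k+2d$ linear combinations $X^\circ$ of $X$ that have pooled sample covariance matrix $I_m$ and span $U$, $M$ and $B_n^TX$. Their coefficients are bounded.

Along a further subsequence, the class moments of $X^\circ$ converge, and so do the coefficients of $U$ and $M$ in terms of $X^\circ$. Steps 2–4 concern this limiting population. Let $\Delta_j$ be its covariance matrices, with $\Delta_0=I$, and write $M=B_M^TX^\circ$. In this population (15) holds, and
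$$\langle T,C(V|U)\rangle\ge0\quad\text{for all $T$ and all linear functions $V$ of $X^\circ$.}\tag{17}$$

**Step 2: a first-order inequality.** Put $K_j=\operatorname{cov}_j(M,V)$ and $\Pi_j=\operatorname{var}_j(V)-K_j^TS_j^{-1}K_j$. We claim that
$$\langle T,\Pi\rangle\ge0\quad\text{for all $T$ and $V$.}\tag{18}$$

The vector $e=U-M$ has zero class means. In each distribution $j$ it has covariance matrix $E_j$ and is uncorrelated with $M$. Put $\delta_j=\operatorname{cov}_j(e,V)$, so that $\delta_0=\sum f_y\delta_y$.

By (8), $C_j(M|U)=E_jR_jE_j$, so (17) is an equality when $V=M$ and $T_y=E_y^{-1}$. A nonnegative quadratic form has zero derivative at a point where it vanishes. The residual cross-covariance of $M$ and $V$ given $U$ is $E_j(S_j^{-1}K_j-R_j\delta_j)$. In the derivative the $\delta$ terms cancel, and varying $V$ gives
$$\sum f_yS_y^{-1}K_y=\kappa K_0.\tag{19}$$

Next let $L_y$ be a coefficient matrix of $M$ in the class $y$ regression of $V$ on $(U,M)$. Apply (17) to the stacked vector $(M,V)$, with weights given by the quadratic forms
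$$(u,v)\mapsto t\,u^TE_y^{-1}u+(v-L_yu)^TT_y(v-L_yu).$$
By block inversion, their harmonic mean is
$$t\,u^TE_0^{-1}u+(v-\bar Lu)^T\{H(T)+O(1/t)\}(v-\bar Lu),\qquad \bar L=\sum f_yL_yE_yE_0^{-1}.$$
The terms of order $t$ cancel by the equality just noted. Letting $t\to\infty$, and using $C_0(V-\bar LM|U)\succeq C_0(V|U,M)$, we get
$$\langle T,C(V|U,M)\rangle\ge0.\tag{20}$$

By Theorem 1(b), the range of $R_*$ is invariant under the $S_j$. It equals the range of $S_j-E_j$, which contains that of $K_j$. On this range, $(S_j-E_j)^{-1}=S_j^{-1}+S_j^{-1}R_j^{-1}S_j^{-1}$. Hence
$$\Pi_j=C_j(V|U,M)+K_j^TS_j^{-1}R_j^+S_j^{-1}K_j+\delta_j^TE_j^{-1}\delta_j .$$
Suppose first that $(T_y^{-1})$ is stable. Then each of the three terms has a nonnegative pairing with $T$.

* For the first term this is (20).
* For the second, apply (5) to the rows of $(R_*^+)^{1/2}S_y^{-1}K_y$ and use (19).
* For the third, apply (5) to $\operatorname{vec}\delta_y$ with weights $T_y\otimes E_y^{-1}$. By (6), their harmonic mean is at least $\kappa H(T)\otimes E_0^{-1}$.

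For general $T$, Lemma 1 with $T_0=H(T)$ gives $\Lambda\succeq0$ such that the inverses of $T_y'=T_y+\Lambda$ are stable and $\kappa H(T')=\kappa H(T)+\Lambda$. Then
$$\langle T,\Pi\rangle=\langle T',\Pi\rangle+\operatorname{tr}\Big\{\Lambda\Big(\Pi_0-\sum f_y\Pi_y\Big)\Big\}.$$
Now $\Pi_j=C_j(V|M+e')$, where within each class $e'$ is independent noise with mean zero and covariance matrix $E_y$. A pooled residual covariance matrix dominates the average of the class residual covariance matrices. The last term is therefore nonnegative, and (18) follows.

**Step 3: a relaxation.** Let $J$ be the isometry formed by stacking $J_y=(f_y\Delta_y)^{1/2}$ and $J_{h+1}=(I-\sum f_y\Delta_y)^{1/2}$. For positive definite $m\times m$ matrices $x=(x_0,\dots,x_h)$ put
$$D(x)=\operatorname{diag}(x_1,\dots,x_h,0),\qquad \bar x=I-J(I-x_0)J^T,$$
$$\Psi(x)=\sum f_y\log|x_y|-\kappa\log|x_0| .$$
Call $x$ *feasible* if $x_0\preceq I$ and $D(x)\preceq\bar x$.

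Given a matrix $B$ with $m$ rows and matrices $\hat E_y\succ0$, put $\hat E_0=\sum f_y\hat E_y$ and $Q_j=B^T\Delta_jB$. Define
$$x_j(B,\hat E)=I-\Delta_j^{1/2}B(Q_j+\hat E_j)^{-1}B^T\Delta_j^{1/2}.\tag{21}$$
Then $|x_j|=|I+\hat E_j^{-1}Q_j|^{-1}$. This point is feasible. To check this, write
$$Q_0+\hat E_0=\sum f_y(Q_y+\hat E_y)+B^TJ_{h+1}^2B,$$
and apply subadditivity of $(v,A)\mapsto v^TA^+v$, valid for $v$ in the range of $A$, to $B^TJ^T\xi=\sum_{i\le h+1}B^TJ_i\xi_i$.

From now on let $x=x(B_M,E)$. Then $\Psi(x)=\Phi(R_*)$, and for $V=X^\circ$ we have $\Pi_j=\Delta_j^{1/2}x_j\Delta_j^{1/2}$. For feasible $x'$, put $P_j=x_j'^{-1}-I\succeq0$. We show that
$$\sum f_y\operatorname{tr}(x_yP_y)-\kappa\operatorname{tr}(x_0P_0)\ge0.\tag{22}$$
Taking convex conjugates in $D(x')\preceq\bar x'$, at vectors with $\xi_{h+1}=0$, gives
$$\Big(\sum J_y\xi_y\Big)^TP_0\Big(\sum J_y\xi_y\Big)\le\sum\xi_y^TP_y\xi_y .$$
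Fix $\epsilon>0$. For small $\tau>0$ this remains true with $J_y+\tau I$ and $P_y+\epsilon I$ in place of $J_y$ and $P_y$. By (5), the family
$$T_y=f_y(J_y+\tau I)^{-1}(P_y+\epsilon I)(J_y+\tau I)^{-1}$$
then has $H(T)\succeq P_0$. Apply (18) and let $\tau\to0$. The matrix $J_y(J_y+\tau I)^{-1}$ tends to a projection that commutes with $x_y$. We obtain $\kappa\operatorname{tr}(x_0P_0)\le\sum f_y\operatorname{tr}\{x_y(P_y+\epsilon I)\}$, which proves (22).

By (8), equality holds in (22) at $x'=x$. Differentiating along segments shows that $x$ maximizes the linear function
$$x'\mapsto\sum f_y\operatorname{tr}(x_y^{-1}x_y')-\kappa\operatorname{tr}(x_0^{-1}x_0')$$
on the feasible set. The point $x_0'=I/2$, $x_y'=I/4$ is strictly feasible. Hence there are Lagrange multipliers $\Xi,\Theta\succeq0$ with
$$\Xi_{yy}=f_yx_y^{-1},\quad J^T\Xi J=\kappa x_0^{-1}+\Theta,\quad \Xi\{\bar x-D(x)\}=0,\quad \Theta(I-x_0)=0.\tag{23}$$

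**Step 4: $x$ is the only maximizer of $\Psi$.** For $s>0$ and $A,A'\succeq0$ define
$$\pi_s(A,A';\xi)=\min_b\{(\xi-b)^TA(\xi-b)+s\,b^TA'b\}-\frac s{1+s}\,\xi^TA\xi .$$
If $A\succ0$ and $t=A^{-1}A'$, the unique minimizer is $(I+st)^{-1}\xi$, and $\pi_s=\xi^TA\,g_s(t)\xi$. Here
$$g_s(t)=\frac1{1+s}-\frac1{1+st},\qquad \int_0^\infty g_s(t)\,\frac{ds}s=\log t\quad(t>0).$$

Let $x'$ be feasible and put $t_j=x_j^{-1}x_j'$. For $\xi$ in the range of $\Xi$, feasibility and (23) give
$$\pi_s(D(x),D(x');\xi)\le\pi_s(\bar x,\bar x';\xi).\tag{24}$$
For $\xi$ in the range of $\Theta$ they give $\pi_s(x_0,x_0';\xi)\le\pi_s(I,I;\xi)=0$. Summing over rank-one decompositions of $\Xi$ and $\Theta$,
$$\sum f_y\operatorname{tr}g_s(t_y)\le\operatorname{tr}\{J^T\Xi J\,x_0g_s(t_0)\}\le\kappa\operatorname{tr}g_s(t_0).\tag{25}$$
Integration against $ds/s$ gives $\Psi(x')\le\Psi(x)$.

Suppose that $\Psi(x')=\Psi(x)$. Then (24) and (25) are equalities for all $s$. The functions $s\mapsto(1+s\lambda)^{-1}$ are linearly independent for distinct $\lambda$. So the weighted multiplicities of each eigenvalue other than 1 agree on the two sides of (25). With $j_y=\operatorname{rank}(t_y-I)$ and $j_0=\operatorname{rank}(t_0-I)$, this gives
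$$\sum f_yj_y=\kappa j_0.\tag{26}$$

Equality in (24) also means that the minimizer on the right is a minimizer on the left. Thus $g_s(t_y)\xi_y=J_yg_s(t_0)J^T\xi$ for $\xi$ in the range of $\Xi$. By (23), both $\xi_y$ and $J^T\xi$ range over all of $\mathbb R^m$. Hence
$$\operatorname{range}g_s(t_y)=J_y\operatorname{range}g_s(t_0).$$
So $j_y\le j_0$, with equality when $\Delta_y$ is nonsingular. If $\gamma<\min f_y$, all $\Delta_y$ are nonsingular and (26) forces $j_0=0$. For any other non-exceptional $\gamma$, (26) forces $j_0=0$ by definition. In both cases $x'=x$.

**Step 5: return to the sample.** Define $\Psi_n$, feasibility and (21) using the sample moments of $X^\circ$ and the weights $\tilde f_y,\tilde\kappa$. Let $x_n$ be the point (21) constructed from $M$ and $(E_y)$, so that $x_n\to x$. Let $\hat x_n$ be constructed from $B_n$ and $\hat E_y=\phi(Q_y)+\epsilon_nI$.

Apply (10) to the first term of (4) with $E=\hat E_0/\tilde\kappa$, and to the other terms with $E=\hat E_y$. The traces cancel. If $\epsilon_n\downarrow0$ fast enough, we obtain
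$$\Psi_n(\hat x_n)\ge\mathcal L(B_n)-o(1)\ge\Psi(x)-o(1).$$

Join $x_n$ to $\hat x_n$ by componentwise weighted geometric means, $A^{1/2}(A^{-1/2}A'A^{-1/2})^\tau A^{1/2}$ for $0\le\tau\le1$. These means are monotone in both arguments and respect orthogonal direct sums (Bhatia, 2007). The path is therefore feasible, and $\Psi_n$ is affine along it.

Suppose that $\hat x_n-x_n$ does not tend to zero. Along a subsequence, choose on each path a point at a small fixed distance from $x_n$. A limit of these points is positive definite and feasible, differs from $x$, and has value at least $\Psi(x)$. This contradicts Step 4. Hence $\hat x_n\to x$ and, in the coordinates of $X^\circ$,
$$B_n(Q_0+\hat E_0)^{-1}B_n^T\to B_MB_M^T.\tag{27}$$

The limit in (27) has norm less than one, and $\hat E_0\preceq2I$. So $Q_0=B_n^TB_n$ is bounded. Since $B_n$ was arbitrary, the set $\{\mathcal L\ge\mathcal L(B_n^*)\}$ is compact for all large $n$, and the maximum is attained.

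By (27), the component of $B_M$ orthogonal to $\operatorname{span}(B_n)$ tends to zero. As $U-M$ has pooled covariance matrix $E_0$, it follows that $\tilde C_0(U|B_n^TX)\preceq E_0+o(1)I$. Take $B_n=\hat B$. The subsequence argument gives this inequality in probability, and Lemma 4 gives the error bound.

Finally, differentiating $\mathcal L(\hat Be^{tA})$ at $t=0$ for symmetric $A$ gives
$$\sum\tilde f_y\phi(Q_y)=\tilde\kappa\,\phi(Q_0/\tilde\kappa).$$
Since $\lambda/\{\lambda+\phi(\lambda)\}=\phi(\lambda)$, for small enough $\epsilon_n$ the leading eigenvalues on the left of (27) are $\phi\{\lambda_i(Q_0)/\tilde\kappa\}+o(1)$. Those on the right are $r_i/(\kappa+r_i)$. The last assertion of the theorem now follows from (9). ∎

### A.5 Proof of Theorem 3

Fix a unit vector $z\in\mathbb R^d$. Let $Q$ project onto the orthogonal complement of $\mathbb X\check{\mathcal S}$ in $\mathcal V$; it is a function of $\mathcal V$. By Lemma 4, it suffices to prove that
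$$\rho(\mathbb U):=\|Q\mathbb Uz\|^2/n\ge z^TE_0z-o_p(1).$$
Fix $t>0$ and tilt the law of the data by $e^{-t\rho}/\mathrm E(e^{-t\rho})$. By Jensen's inequality this density is bounded uniformly in $n$. We work under the tilted law, with expectation $\mathrm E_t$.

**The conditional distribution of $\mathbb U$.** Let $g$ be the untilted normal density of $\mathbb U$ on $(1^\perp)^d$, and let $\nu=n-1-p$. Given $\mathcal V$, the density of $\mathbb U$ on $\mathcal V^d$ is proportional to
$$g(u)\,|u^Tu|^{\nu/2}\,e^{-t\rho(u)}.\tag{28}$$
To see this, note that before tilting, given $\mathbb U$, the space $\mathcal V$ is uniform among the $p$-dimensional subspaces of $1^\perp$ that contain the columns of $\mathbb U$. If $g$ were standard normal, $\mathbb U$ would be uniformly oriented in $\mathcal V$, with a Wishart Gram matrix on $n-1$ degrees of freedom. This gives the determinant factor. The general case follows by reweighting.

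Let $\mathcal J$ be the Fisher information of the location family generated by (28), regarded as an operator on $\mathbb R^d\otimes\mathcal V$. For large $\nu$, integration by parts shows that $\mathcal J$ is the conditional mean of the negative Hessian of the log density. The Cramér–Rao inequality gives
$$n\,\mathrm E_t(\rho\mid\mathcal V)\ge\operatorname{tr}\{(zz^T\otimes Q)\mathcal J^{-1}\}.\tag{29}$$

**Bounding the information.** Let $I_{(y)}$ be the coordinate projection of $\mathbb R^n$ onto class $y$, and let $P_u$ project onto the columns of $u$. The negative Hessians of the logarithms of the three factors in (28) are bounded above, respectively, by
$$\sum S_y^{-1}\otimes I_{(y)},\qquad -\nu(u^Tu)^{-1}\otimes I+2\nu(u^Tu)^{-1}\otimes P_u,\qquad (2t/n)I .$$
The first bound holds because a marginal precision matrix is a Schur complement. The second follows by differentiating twice.

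We have $\nu(\mathbb U^T\mathbb U)^{-1}\to\kappa I$ in mean, because $\mathbb U^T\mathbb U/n\to I$ and $\mathbb U^T\mathbb U$ dominates a within-class Wishart matrix. The conditional mean of the term containing $P_u$ is positive semi-definite with trace $O_p(1)$. So only $O_p(1)$ of its eigenvalues exceed any fixed positive number.

Consequently, for each $\epsilon>0$, with probability tending to one,
$$\mathcal J\preceq\mathcal B_\epsilon:=\sum\{S_y^{-1}-(\kappa-\epsilon)I\}\otimes I_{(y)}$$
as quadratic forms on a subspace of codimension $O_p(1)$. Intersect that subspace with $\mathbb R^d\otimes\{\operatorname{span}(\mathbb W)\cap\operatorname{range}(Q)\}$, and call the result $\mathcal K$. Since $\operatorname{span}(\mathbb W)\cap1^\perp\subseteq\mathcal V$, the codimension of $\mathcal K$ in $\mathbb R^d\otimes\operatorname{span}(\mathbb W)$ is $O_p(1)$.

Identity (12) with $T_y=E_y^{-1}$ shows that $\sum(S_y^{-1}-\kappa I)\otimes a_y\succeq0$. Also $\sum a_y\succeq(1-\sqrt\gamma)^2I$. Hence, with probability tending to one, the compression of $\mathcal B_\epsilon$ to $\mathbb R^d\otimes\operatorname{span}(\mathbb W)$ is at least $\epsilon I/2$.

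The operator $\mathcal J^{-1}$ dominates the inverse of the compression of $\mathcal J$ to $\mathcal K$, extended by zero. That in turn dominates the corresponding inverse for $\mathcal B_\epsilon$. Enlarging $\mathcal K$ to $\mathbb R^d\otimes\operatorname{span}(\mathbb W)$ changes the last inverse by an operator of rank $O_p(1)$ and norm at most $2/\epsilon$. With $A_y'=W_y^TW_y/n$, inequality (29) therefore gives
$$\mathrm E_t(\rho\mid\mathcal V)\ge\frac1n\operatorname{tr}\Big[\Big(zz^T\otimes\sum A_y'\Big)\Big(\sum\{S_y^{-1}-(\kappa-\epsilon)I\}\otimes A_y'\Big)^{-1}\Big]-o_p(1).\tag{30}$$

**Evaluating the trace.** Take $R(\epsilon)$ from Lemma 1 applied to $(S_y^{-1})$ and $I$. Put $T_y=S_y^{-1}+R(\epsilon)$ and $T_0=H(T)$. Then $T_y-\kappa T_0=S_y^{-1}-(\kappa-\epsilon)I$. The first term on the right of (30) thus converges to
$$\gamma\sum_y\big\langle z\otimes\Omega,\ (I\otimes a_y)\mathcal H^{-1}(z\otimes\Omega)\big\rangle.\tag{31}$$
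For $Z_y$ as in (13) and $\Gamma=T_0^{-1}R(\epsilon)T_0^{-1}\succ0$, inequality (7) gives
$$\sum Z_y\Gamma Z_y^T\preceq\Gamma-(\kappa\epsilon/\gamma)T_0^{-2}.$$
So the series $v=v(Z,b)$ converges for every $b$. Choose $b=T_0^{-1}z/(\kappa\gamma)$. Then (12) gives $\mathcal Hv=z\otimes\Omega$. Since $N_y\Omega=\sqrt{f_y}\,\Omega$ and $D_yv=0$, expression (31) equals
$$\gamma\sum\kappa f_y\,z^TT_y^{-1}T_0b=z^TT_0^{-1}z .$$
As $\epsilon\downarrow0$ this tends to $z^TE_0z$. Because $\rho\ge0$, we conclude that
$$\liminf_n\frac{\mathrm E(\rho e^{-t\rho})}{\mathrm E(e^{-t\rho})}\ge z^TE_0z\qquad\text{for every }t>0 .$$

The untilted laws of $\rho$ are tight, and every limit law satisfies the same inequality. As $t\to\infty$, its tilted mean tends to the lower endpoint of its support. That endpoint is therefore at least $z^TE_0z$, as required. A finite net of unit vectors $z$ gives the matrix inequality. The last assertion of the theorem follows from Theorem 2. ∎

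### A.6 Proof of Proposition 2

Let $\gamma<f_1$ and $\epsilon=\{1-(\gamma/f_1)^{1/2}\}^2$. The following statements hold with probability tending to one, with constants $c$ that do not depend on $\gamma$.

By the Marchenko–Pastur law and convergence of the extreme eigenvalues (Bai and Yin, 1993), the spectra of $\tilde\Sigma$ and of $\tilde\Delta_y$, $y>1$, lie in $[1/c,c]$. The $d$ smallest eigenvalues of $\tilde\Delta_1$ lie in $[\epsilon/c,c\epsilon]$. For semi-orthogonal $B$, the function (3) is therefore $-\tilde f_1\log|B^T\tilde\Delta_1B|+O(1)$.

At a maximizer, $|B^T\tilde\Delta_1B|\le c\epsilon^d$. Each eigenvalue of $B^T\tilde\Delta_1B$ is at least $\epsilon/c$, so each is at most a constant multiple of $\epsilon$. For unit vectors $b\in\operatorname{span}(B)$ and $v\in\mathcal S_{Y|X}$, the inverse Wishart law then gives
$$(v^Tb)^2\le(v^T\tilde\Delta_1^{-1}v)(b^T\tilde\Delta_1b)\le\frac{c\,\epsilon}{1-\gamma/f_1}\le c\,(1-\gamma/f_1).$$
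This is the first assertion.

If $\gamma>f_1$, then $\tilde\Delta_1$ is singular for large $n$. Include one of its null vectors in the subspace and let the class 1 variance in that direction tend to zero. The likelihood then diverges. ∎
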